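# Complete descriptions of survivable cutset polyhedra with overlapping failure sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bienstock and Muratore described the convex hull of the integer capacity vectors on a cut that survive the loss of any single element. We allow a fault to destroy any one set from a given family, with a common lower bound on the remaining capacity. We prove that the natural extension of their inequalities describes the convex hull whenever the maximal failure sets are the maximal cliques of a perfect graph with no induced claw or 3-sun. If some element of the cut shares no failure set with another, this condition is also necessary for the description to hold at all demand levels. The result covers node deletions on an edge cut, for which only some facets were known. For node deletions we also give the convex hull when the requirement depends on the deleted node.

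## 1 Introduction.

In capacitated network design one buys integer capacities, at least cost, so that given demands can be routed. Cutting-plane methods for these problems depend heavily on inequalities derived from a single cut. If the network must also survive faults, then enough capacity has to remain in the cut after each fault, and the convex hull of the integer vectors with this property is a natural source of stronger inequalities.

Bienstock and Muratore [2] determined this convex hull when a fault destroys one element of the cut. Their main theorem ([2], Theorem 2.15) shows that, apart from the constraints of the model, one family of inequalities with at most two distinct coefficients is enough. Magnanti and Wang [11] independently described a version in which the requirement depends on the failed element. Brightwell, Oriolo and Shepherd [3] studied related optimization problems.

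A single fault often destroys several elements, and the sets destroyed by different faults may overlap. For example, a node failure removes all cut edges at that node, so each edge is exposed to two faults. Section 3 of [2] introduces this node model and constructs some of its facets, but gives no complete description. We are not aware of a later one.

In this paper we ask for which families of failure sets the theorem of [2] remains true. In Section 2 we show that it holds when the maximal failure sets are the maximal cliques of a perfect graph with no induced claw or 3-sun. We prove the converse for every cut containing an element that shares no failure set with another. For the families in this class we also determine which of the added inequalities are facets, and we separate them in polynomial time. In Section 3 we apply these results to node deletions. We then allow node-dependent requirements, obtaining a description that includes the polyhedra of both [2] and [11] as special cases.

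Several ingredients come from earlier work. Slicing by total capacity is used in [2]. Passing between two consecutive integral slices is the method of Bartholdi, Orlin and Ratliff [1] and of Eisenbrand, Oriolo, Stauffer and Ventura [7]. Proposition 2.6 extends to our class of graphs, in fractional form, a decomposition of bipartite graphs due to Folkman and Fulkerson [8]. Its proof combines a theorem of Ding, Zang and Zhao [6] with a new lemma on optimal stable sets (Lemma 2.4), which is the main step.

## 2 The model with failure sets.

Let $E$ be the finite, nonempty set of elements of a cut. Let $\mathcal H$ be a family of subsets of $E$, the *failure sets*, whose union is $E$, with $E\notin\mathcal H$. We write $x(S)=\sum_{e\in S}x_e$, and $\chi^S$ for the incidence vector of $S$. For positive integers $L$ and $D$, let $P=P(\mathcal H,L,D)$ be the convex hull of the solutions of

$$x(E\setminus H)\ \ge\ L,\quad \forall H\in\mathcal H \tag{1}$$

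$$x(E)\ \ge\ D \tag{2}$$

$$x\in\mathbb Z_+^E. \tag{3}$$

The polyhedron $P_n(L,D)$ of [2] is the case where the failure sets are the singletons.

The *conflict graph* $G$ has vertex set $E$, two elements being adjacent when some failure set contains both. A *claw* is the graph $K_{1,3}$. A *3-sun* consists of a triangle $s_1,s_2,s_3$ and a stable set $t_1,t_2,t_3$, with $t_i$ adjacent to $s_j$ exactly when $i\ne j$. We call $\mathcal H$ *admissible* if

- **(A1)** $G$ is perfect, and every clique of $G$ is contained in a failure set;
- **(A2)** $G$ has no induced claw;
- **(A3)** $G$ has no induced 3-sun.

Write
$$Q=\{x\in\mathbb R^E_+ : x(H)\le 1\ \ \forall H\in\mathcal H\},$$
and let $\rho(I)$ be the least number of failure sets that cover $I\subseteq E$. We use two standard facts on perfect graphs ([5], [10]; see [13], Chapters 65 and 82). First, $Q$ is integral if and only if (A1) holds, and it is then the stable set polytope of $G$. Second, under (A1), $\rho(I)$ is the largest size of a stable set contained in $I$.

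**Example 2.1** The singletons form an admissible family, since $G$ has no edges. Node deletions are treated in Section 3.

Suppose next that $E$ is linearly ordered and the failure sets are arbitrary intervals, as when a fault destroys neighboring links. Interval matrices are totally unimodular, so (A1) holds. Of three neighbors of an element, two lie on the same side of it and are therefore adjacent, which gives (A2). In a 3-sun with $s_1<s_2<s_3$, a failure set containing $s_1,s_3,t_2$ would also contain $s_2$, which gives (A3).

Admissibility does not imply total unimodularity. For instance, let $E$ consist of three disjoint pairs, and let a fault destroy one element of each pair.

Some restriction on $\mathcal H$ is to be expected. For $D=1$, the minimum of $x(E)$ over $P$ is $L+1$ exactly when $G$ has a stable set of that size, so optimization over $P$ is NP-hard in general.

### 2.1 The inequalities

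Put $q(x)=x(E)-L$. Then (1) says that $x(H)\le q(x)$ for all $H\in\mathcal H$. Hence $x\ge0$ satisfies (1) if and only if $q(x)>0$ and $x\in q(x)Q$. If $I$ is covered by $m$ failure sets, such an $x$ has $x(I)\le mq(x)$, that is,

$$x(E\setminus I)\ \ge\ L-(m-1)q(x). \tag{4}$$

Suppose $m=\rho(I)$ and $L=(m-1)p+r$, for integers $p\ge0$ and $0<r<m-1$. The *cover inequality* of $I$ is

$$r\,x(I)+(r+1)\,x(E\setminus I)\ \ge\ r(L+p+1), \tag{5}$$

or equivalently

$$x(E\setminus I)\ \ge\ r\,(p+1-q(x)). \tag{6}$$

This is the mixed-integer rounding [12] of (4). For singleton failure sets it is the lifted inequality of [2]. Let $\hat P=\hat P(\mathcal H,L,D)$ be the polyhedron defined by $x\ge0$, (1), (2) and all cover inequalities. The next lemma shows that $P\subseteq\hat P$ for every $\mathcal H$.

**Lemma 2.2** *If $x\ge0$ satisfies (1) and $x(E)$ is an integer, then $x$ satisfies (5), and does so strictly unless $q(x)\in\{p,p+1\}$.*

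*Proof.* Write $q=q(x)$. If $q\ge p+1$, the right-hand side of (6) is nonpositive, and it is negative if $q>p+1$. If $q\le p$, then (4) gives
$$x(E\setminus I)\ge r+(m-1)(p-q)\ge r(p+1-q),$$
where the last inequality is strict if $q<p$. ■

For an integer $k\ge1$, define the *slice*
$$\Sigma_k=\{x\in kQ: x(E)=L+k\}.$$
The following lemma is a known consequence of the adjacency criterion of [5]; compare [4].

**Lemma 2.3** *Under (A1) and (A2), all vertices of $\Sigma_k$ are integral. In particular, $\Sigma_k\subseteq P$ if $L+k\ge D$.*

*Proof.* Let $S,T$ be stable sets. By (A2), each component $Z$ of $G[S\triangle T]$ is a path or an even cycle, alternating between $S$ and $T$. The sets $S\triangle Z$ and $T\triangle Z$ are stable, and their incidence vectors sum to $\chi^S+\chi^T$. So if $\chi^S$ and $\chi^T$ are adjacent vertices of $Q$, there is only one component, and $|S|$ and $|T|$ differ by at most one.

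A vertex of $\Sigma_k$ is thus either a vertex of $kQ$, or a point on an edge $[k\chi^S,k\chi^T]$ with $|T|=|S|+1$. In the second case it equals $(k-j)\chi^S+j\chi^T$, where $j=L+k-k|S|$ is an integer. ■

### 2.2 Splitting a capacity vector

We will write each point of $\hat P$ as a convex combination of points in two consecutive slices. This requires comparing the optimal stable sets for two weight vectors that differ by a constant. A stable set, possibly empty, is *$w$-optimal* if it maximizes $w(S)$. The all-ones vector is denoted by $\mathbf 1$.

**Lemma 2.4** *Let $\mathcal H$ be admissible, and let $w\in\mathbb R^E$ have an entry greater than $1$. Then some clique of $G$ meets every $w$-optimal stable set and every $(w-\mathbf 1)$-optimal stable set.*

*Proof.* The linear program $\max\{(w-\mathbf 1)\cdot y:y\in Q\}$ has positive value, so an optimal dual solution has a positive multiplier on some failure set. By complementary slackness, that set meets every $(w-\mathbf 1)$-optimal stable set. Discard its elements that lie in no such stable set, and call the remaining nonempty clique $C$. Let $W$ be the set of vertices outside $C$ that are adjacent to all of $C$.

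Let $T$ be any $w$-optimal stable set disjoint from $C$. We prove three claims.

*(a) Each $s\in C$ has exactly two neighbors in $T$.*

By (A2) it has at most two. Suppose it has fewer. Choose a $(w-\mathbf 1)$-optimal set $S$ containing $s$, and let $Z$ be the component of $G[S\triangle T]$ containing $s$. Then $Z$ is a path with $s$ as an end, so $|Z\cap T|\le|Z\cap S|$. Since $T$ is $w$-optimal and $T\triangle Z$ is stable, $w(Z\cap T)\ge w(Z\cap S)$. Together these give
$$(w-\mathbf 1)(Z\cap T)\ \ge\ (w-\mathbf 1)(Z\cap S).$$
Thus $S\triangle Z$ is $(w-\mathbf 1)$-optimal. But $S\cap C=\{s\}$ and $T\cap C=\emptyset$, so $S\triangle Z$ misses $C$, a contradiction.

*(b) $|T\cap W|$ is $1$ or $2$.*

For $s\in C$, let $N_s$ be its pair of neighbors in $T$, so that $T\cap W=\bigcap_{s\in C}N_s$. If $N_s$ and $N_{s'}$ were disjoint, then $s$, $s'$ and $N_s$ would induce a claw. So the pairs intersect pairwise. If they have no common element, then three of them are $\{t_2,t_3\}$, $\{t_1,t_3\}$ and $\{t_1,t_2\}$. The corresponding elements of $C$, together with $t_1,t_2,t_3$, induce a 3-sun, contrary to (A3).

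*(c) If $T\cap W=\{t\}$, then $t$ is adjacent to every other vertex of $W$.*

There are $s_1,s_2\in C$ with $N_{s_i}=\{t,u_i\}$ and $u_1\neq u_2$. Suppose $v\in W\setminus\{t\}$ is not adjacent to $t$. Then $v\notin T$. Since $t,u_i,v$ are all neighbors of $s_i$, (A2) implies that $v$ is adjacent to $u_i$, for $i=1,2$. Now the triangle $s_1,s_2,v$ and the stable set $u_2,u_1,t$ induce a 3-sun, again contrary to (A3).

To finish, note that $W$ lies in the neighborhood of a vertex, so it contains no stable set of size three. By (A1), $W$ is the union of two cliques $A$ and $B$, possibly empty. Let $F$ be the set of vertices of $W$ adjacent to all other vertices of $W$. Then $C\cup A\cup F$ is a clique. It meets every $(w-\mathbf 1)$-optimal set, because $C$ does. A $w$-optimal set $T$ that misses $C$ meets $F$ if $|T\cap W|=1$, by (c), and meets $A$ if $|T\cap W|=2$. ■

We also need the following published result.

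**Theorem 2.5** (Ding, Zang and Zhao [6], Theorem 8.1) *A claw-free perfect graph with no induced 3-sun is box-perfect. In particular, for every rational $u\ge0$, the system $0\le z\le u$, $z(K)\le1$ for all cliques $K$, is totally dual integral.*

For $x\ge0$ and $b\ge0$, put
$$\mu_b(x)=\min_{I\subseteq E}\ \{\,b\rho(I)+x(E\setminus I)\,\}.$$
For admissible $\mathcal H$, Theorem 2.5 gives

$$\max\{z(E): z\in bQ,\ z\le x\}\ =\ \mu_b(x). \tag{7}$$

Indeed, "$\le$" is immediate, as is the case $b=0$. For the reverse inequality, take $u=x/b$ and the objective $\mathbf 1$, and let $I$ be the union of the cliques used by an integral optimal dual solution. Irrational data follow by continuity.

The next result shows that the maximum in (7) can be attained while keeping the remainder $x-z$ under control.

**Proposition 2.6** *Let $\mathcal H$ be admissible, let $a,b>0$, and let $x\in(a+b)Q$. Then*
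$$\max\{z(E): z\in bQ,\ x-z\in aQ\}\ =\ \mu_b(x).$$

*Proof.* The program is feasible, since we may take $z=bx/(a+b)$. Its value is at most $\mu_b(x)$ by (7).

Let $h(w)=\max\{w\cdot y:y\in Q\}$. Write the constraints as $z\in bQ$, $y\in aQ$, $x-z-y=0$, and dualize the equation with multiplier $\mathbf 1-w$. By linear programming duality, the value of the program is the minimum over $w\in\mathbb R^E$ of
$$\varphi(w)=b\,h(w)+a\,h(w-\mathbf 1)+(\mathbf 1-w)\cdot x .$$
The minimizers form a nonempty polyhedron, and $h(w-\mathbf 1)$ is a nonnegative polyhedral convex function. So we can choose a minimizer $w$ for which $h(w-\mathbf 1)$ is least.

Suppose some entry of $w$ exceeds $1$, and let $K$ be the clique from Lemma 2.4. Every $w$-optimal or $(w-\mathbf 1)$-optimal set has exactly one element in $K$. Hence, for small $\varepsilon>0$, the vector $w'=w-\varepsilon\chi^K$ satisfies
$$h(w')=h(w)-\varepsilon,\qquad h(w'-\mathbf 1)=h(w-\mathbf 1)-\varepsilon .$$
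Since $x(K)\le a+b$, we obtain
$$\varphi(w')=\varphi(w)-\varepsilon\,(a+b-x(K))\le\varphi(w).$$
This contradicts the choice of $w$.

Therefore $w\le\mathbf 1$. For every $z\in bQ$ with $z\le x$ we now have
$$z(E)=w\cdot z+(\mathbf 1-w)\cdot z\ \le\ b\,h(w)+(\mathbf 1-w)\cdot x\ =\ \varphi(w).$$
By (7), $\varphi(w)\ge\mu_b(x)$. ■

### 2.3 The convex hull

**Theorem 2.7** *If $\mathcal H$ is admissible, then for all positive integers $L$ and $D$ the polyhedron $P(\mathcal H,L,D)$ is described by $x\ge0$, (1), (2) and the cover inequalities (5).*

*Proof.* Let $x\in\hat P$ and $q=q(x)$. If $q$ is an integer, then $x\in\Sigma_q\subseteq P$ by Lemma 2.3. Otherwise put $k=\lfloor q\rfloor$ and $\theta=k+1-q\in(0,1)$. Since $D$ is an integer, $L+k\ge D$. We claim that

$$\theta k\,\rho(I)+x(E\setminus I)\ \ge\ \theta(L+k),\quad\forall I\subseteq E. \tag{8}$$

With $m=\rho(I)$ and $r=L-(m-1)k$, this reads $x(E\setminus I)\ge\theta r$. There are three cases.

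- If $r\le0$, the claim follows from $x\ge0$.
- If $0<r<m-1$, it is the cover inequality (6), with $p=k$.
- If $r\ge m-1$, then (4) gives $x(E\setminus I)\ge r-(m-1)(1-\theta)\ge\theta r$.

This proves (8). Taking $I=E$ in (8) shows that $k\ge1$.

Set $b=\theta k$ and $a=(1-\theta)(k+1)$. Then $a+b=q$, so $x\in(a+b)Q$. Consider the convex set of vectors $z$ with $z\in bQ$ and $x-z\in aQ$. By (8) and Proposition 2.6, it contains a vector with $z(E)\ge\theta(L+k)$. It also contains $bx/q$, whose coordinate sum is
$$\theta\left(\frac kq L+k\right)\le\theta(L+k).$$
Hence it contains a vector with $z(E)=\theta(L+k)$. For this vector, $(x-z)(E)=(1-\theta)(L+k+1)$, and so
$$\frac z\theta\in\Sigma_k,\qquad \frac{x-z}{1-\theta}\in\Sigma_{k+1}.$$
Both points lie in $P$ by Lemma 2.3, and $x$ is a convex combination of them. ■

We now show that each of the three conditions is needed.

**Theorem 2.8** *Suppose that $G$ has an isolated vertex $e_0$. If $P(\mathcal H,L,1)=\hat P(\mathcal H,L,1)$ for every positive integer $L$, then $\mathcal H$ is admissible.*

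*Proof.* Every integer solution has $q(x)\ge1$. By Lemma 2.2, $\Sigma_1\subseteq\hat P=P$. Consequently, for every $L$, each point of $\Sigma_1$ is a convex combination of integer points of $\Sigma_1$.

*(A1).* Let $E'=E\setminus\{e_0\}$. We have $Q=Q'\times[0,1]$ for a polytope $Q'\subseteq\mathbb R^{E'}$. Let $v\ne0$ be a vertex of $Q'$. Some constraint $v(H)\le1$ is tight, so $L=\lfloor v(E')\rfloor$ is positive. For this $L$, the point $(v,\,L+1-v(E'))$ lies in $\Sigma_1$. Write it as a convex combination of integer points of $\Sigma_1$. Since $v$ is a vertex of $Q'$, all of these project to $v$, so $v$ is integral. Thus $Q$ is integral, and (A1) holds.

*(A2).* Suppose $G$ has an induced claw, and take $L=1$. The vector with value $\frac12$ on the claw and $0$ elsewhere lies in $\Sigma_1$. The integer points of $\Sigma_1$ supported on the claw are stable pairs, and none of these contains the center. This is a contradiction.

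*(A3).* Suppose $G$ has an induced 3-sun, and take $L=3$. Let $x$ have value $\frac12$ on the 3-sun, $\frac32$ on $e_0$, and $0$ elsewhere. Then $q(x)=\frac32$, and (1) and (2) hold. The right-hand side of (6) is negative unless $m=3$ and $p=r=1$, in which case it equals $\frac12$. A set $I$ with $\rho(I)=3$ misses an element of the stable set $\{t_1,t_2,t_3,e_0\}$, so $x(E\setminus I)\ge\frac12$. Hence $x\in\hat P=P$.

Let $y$ be an integer solution that has positive weight in a convex combination giving $x$. Then $y$ is supported on the same seven elements. By (A1), the inequality $y(K)\le q(y)$ is valid for each clique $K$. It is tight at $x$, and hence at $y$, for $K=\{e_0\}$ and for the four triangles of the 3-sun. Comparing the triangles gives $y_{t_i}=y_{s_i}$ for each $i$. So $y(E)=3q(y)$, and $3=L=2q(y)$, which is impossible. ■

Adding an element that fails by itself does not affect admissibility. Thus *an arbitrary family $\mathcal H$ is admissible if and only if, after one such element is added, $P=\hat P$ for all $L$ and $D$.* The extra element cannot be omitted from this statement. If $|E|=3$ and the failure sets are the three pairs, then (A1) fails, although $x\geq 0$, (1) and (2) already describe $P$.

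Next we identify the cover inequalities that are facets.

**Proposition 2.9** *Let $\mathcal H$ be admissible, and let $I,m,p,r$ be as in (5). If $I=E$, then (5) defines a facet of $P$ if and only if $L+p+1\ge D$.*

*If $I\ne E$, let $\mathcal F$ consist of the sets $S\setminus I$ with $S$ stable and $|S\cap I|=m$, and let $\beta$ be the largest size of a member of $\mathcal F$. Then (5) defines a facet if and only if all of the following hold:*

1. *$L+p\ge D$;*
2. *$\rho(I\cup\{e\})=m+1$ for every $e\notin I$;*
3. *either $r<p\beta$, or $r=p\beta$ and the incidence vectors of the members of $\mathcal F$ of size $\beta$ span $\mathbb R^{E\setminus I}$.*

*Proof.* The polyhedron $P$ is full-dimensional and (5) has a positive right-hand side. So (5) defines a facet exactly when the tight points of $P$ span $\mathbb R^E$ linearly. By Lemmas 2.2 and 2.3, it suffices to consider the tight points of $\Sigma_{p+1}$, if $L+p+1\ge D$, and those of $\Sigma_p$, if $p\ge1$ and $L+p\ge D$.

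The tight points of $\Sigma_{p+1}$ are those supported on $I$. Since $0<L+p+1<m(p+1)$, the hyperplane $x(I)=L+p+1$ meets the interior, in $\mathbb R^I$, of $(p+1)Q\cap\mathbb R^I$. So these points span $\mathbb R^I$. This settles the case $I=E$.

For $I\ne E$, we have a facet exactly when $p\ge1$, condition 1 holds, and the restrictions to $E\setminus I$ of the tight points of $\Sigma_p$ span $\mathbb R^{E\setminus I}$. These tight points are the $x\in pQ$ with $x(I)=mp$ and $x(E\setminus I)=r$. Their restrictions form the set
$$Y=\{y\in p\cdot\operatorname{conv}\{\chi^F:F\in\mathcal F\}\ :\ y(E\setminus I)=r\}.$$
If condition 2 fails at $e$, then $y_e=0$ on $Y$. Otherwise $\mathcal F$ contains the empty set and all singletons, so its convex hull is full-dimensional. In that case $Y$ spans if $r<p\beta$, and is empty if $r>p\beta$. If $r=p\beta$, then $Y$ is $p$ times the convex hull of the incidence vectors of the largest members of $\mathcal F$. Finally, condition 3 implies $p\ge1$. ■

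**Corollary 2.10** *For an admissible family $\mathcal H$, given as a list, separation and linear optimization over $P$ can be done in polynomial time.*

*Proof.* Given $x$, check $x\ge0$, (1) and (2). If they hold and $x(E)$ is an integer, then $x\in P$. Otherwise define $k$ and $\theta$ as in the proof of Theorem 2.7. That proof shows that $x\in P$ if $\mu_{\theta k}(x)\ge\theta(L+k)$. It also shows that any set violating (8) gives a violated cover inequality.

By (7), the value $\mu_{\theta k}(x)$ is computed by a linear program. To find a minimizing set, increase each $x_e$ in turn by $1$, keeping the increase only if the minimum does not change. An increase is kept exactly when some current minimizer contains $e$, and only these minimizers then remain. Hence the elements whose increases are kept form a minimizer $I$. The number $\rho(I)=\max\{z(I):z\in Q\}$ comes from one more linear program. Optimization follows by the ellipsoid method [9]. ■

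## 3 The node deletion model

Let $\Gamma$ be the bipartite multigraph formed by the edges $E$ of a cut, with sides $V_1,V_2$ and node set $V=V_1\cup V_2$. For $U\subseteq V$, let $\delta(U)$ be the set of edges with at least one end in $U$. Take the sets $\delta(u)$ as failure sets, and assume that none equals $E$. Then $P$ is the polyhedron $B(\Gamma,L,D)$ of [2], Section 3.

The conflict graph is the line graph of $\Gamma$, which is perfect and claw-free. Since $\Gamma$ has no triangle, every clique lies in some $\delta(u)$. In a 3-sun, the vertex $s_1$ lies in three triangles, no two of which fit in one clique, whereas an edge of $\Gamma$ lies in at most two failure sets. So the family is admissible.

**Corollary 3.1** *The polyhedron $B(\Gamma,L,D)$ is described by $x\ge0$, (1), (2) and*

$$r\,x(\delta(U))+(r+1)\,x(E\setminus\delta(U))\ \ge\ r(L+p+1), \tag{9}$$

*for all $U\subseteq V$ such that $L=(|U|-1)p+r$ with integers $p\ge 0$ and $0<r<|U|-1$. These inequalities can be separated with one minimum cut computation.*

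*Proof.* The proof of Lemma 2.2 uses only that $I$ is covered by $m$ failure sets, so (9) is valid. The cover inequality of any set $I$ is implied by (9) for a minimum node cover $U$ of $I$. The description therefore follows from Theorem 2.7.

For separation, we must minimize $b|U|+x(E\setminus\delta(U))$ with $b=\theta k$. This is a minimum cut problem: join a source to $V_1$ and $V_2$ to a sink by arcs of capacity $b$, and direct each edge $e$ from $V_1$ to $V_2$ with capacity $x_e$. ■

The facets in Theorem 3.3 of [2] are built from minimum node covers of the whole graph. They do not suffice.

**Example 3.2** Let $\Gamma$ consist of a path $v_1v_2v_3v_4v_5$ and two further disjoint edges, and let $L=D=5$. Let $I$ consist of $v_2v_3$, $v_3v_4$ and the two further edges. Then $m=3$, $p=2$, $r=1$ and $\beta=1$. By Proposition 2.9,
$$x(I)+2x_{v_1v_2}+2x_{v_4v_5}\ \ge\ 8$$
defines a facet. Every minimum node cover contains $v_2$ and neither $v_1$ nor $v_3$. So the construction in [2] always gives $v_1v_2$ and $v_2v_3$ the same coefficient, and cannot produce this facet.

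### 3.1 Unequal requirements

We now give each node its own integer requirement $L_u\ge0$, and allow any integer $D\ge0$. The system is

$$x(E\setminus\delta(u))\ge L_u\ \ \forall u\in V,\qquad x(E)\ge D,\qquad x\in\mathbb Z_+^E. \tag{10}$$

A node that cannot fail is modeled by $L_u=0$. The polyhedron of Magnanti and Wang [11] is the case where $\Gamma$ is a matching and $D=0$.

For $U\subseteq V$, define the affine function $c_U(\kappa)=|U|\kappa-\sum_{u\in U}L_u$, and let $\iota(\kappa)=\kappa$. The first constraints in (10) say that $x(\delta(u))\le c_u(x(E))$.

Given affine functions $f$ and $g$, let $\langle f,g\rangle$ be the function that equals $\min\{f,g\}$ at the integers and is affine between consecutive integers. It is concave. More precisely, it is the minimum of $f$, $g$ and at most one more affine function, namely the chord over the unit interval in which $f$ and $g$ cross. Each inequality below therefore stands for at most three linear inequalities.

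**Theorem 3.3** *The convex hull of the solutions of (10) is described by $x\ge0$, $x(E)\ge D$ and*

$$x(\delta(U))\ \le\ \langle \iota,c_U\rangle(x(E)),\quad\forall U\subseteq V, \tag{11}$$

$$x(\delta(U_1)\cap\delta(U_2))\ \le\ \langle c_{U_1},c_{U_2}\rangle(x(E)),\quad\forall U_1\subseteq V_1,\ U_2\subseteq V_2. \tag{12}$$

*Proof.* At a solution of (10), $x(E)$ is an integer and each left-hand side is bounded by both of the functions on the right. Validity for the convex hull follows from concavity.

Conversely, let $x$ satisfy the system. Put $\kappa=x(E)$, $k=\lfloor\kappa\rfloor\ge D$ and $\theta=k+1-\kappa$. For an integer $j$, the polytope
$$\Pi_j=\{y\ge0:\ y(E)=j,\ \ y(\delta(u))\le c_u(j)\ \ \forall u\in V\}$$
is a flow polytope with integer data, so its vertices are integral. By (11) with $U=\{u\}$, we have $x(\delta(u))\le c_u(\kappa)$. If $\theta=1$, then $x\in\Pi_k$ and we are done. Assume $\theta<1$.

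For an affine function $f$, write $f'=\theta f(k)$ and $f''=(1-\theta)f(k+1)$. Then $f(\kappa)=f'+f''$, and

$$\langle f,g\rangle(\kappa)\ \le\ \min\{f'+g'',\ f''+g'\}. \tag{13}$$

Build a network on $V\cup\{s,t\}$ with the following arcs:

- $(s,u)$ for $u\in V_1$ and $(u,t)$ for $u\in V_2$, with lower bound $x(\delta(u))-c''_u$ and upper bound $c'_u$;
- each $e\in E$, directed from $V_1$ to $V_2$, with bounds $0$ and $x_e$;
- $(t,s)$, with both bounds equal to $\iota'=\theta k$.

No lower bound exceeds its upper bound. By Hoffman's theorem ([13], Theorem 11.2), a circulation within these bounds exists if, for each node set $W$, the total lower bound entering $W$ is at most the total upper bound leaving it. Put $W_i=V_i\cap W$ and $\overline W_i=V_i\setminus W$. After collecting terms, the condition is as follows.

| Position of $s,t$ | Condition |
|---|---|
| $s\in W,\ t\notin W$ | $x(\delta(U))\le c'_U+\iota''$, where $U=\overline W_1\cup W_2$ |
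| $s\notin W,\ t\in W$ | $x(\delta(U))\le c''_U+\iota'$, where $U=W_1\cup\overline W_2$ |
| $s,t\in W$ | $x(\delta(\overline W_1)\cap\delta(\overline W_2))\le c'_{\overline W_1}+c''_{\overline W_2}$ |
| $s,t\notin W$ | $x(\delta(W_1)\cap\delta(W_2))\le c''_{W_1}+c'_{W_2}$ |

By (13), the first two conditions follow from (11), and the last two from (12).

Let $z$ be the restriction of such a circulation to $E$. Then $0\le z\le x$ and $z(E)=\theta k$. Also $z(\delta(u))\le c'_u$ and $(x-z)(\delta(u))\le c''_u$ for every $u$. Hence $z/\theta\in\Pi_k$ and $(x-z)/(1-\theta)\in\Pi_{k+1}$, so $x$ is a convex combination of solutions of (10). ■

When all requirements equal $L$, the chords in (11) give the inequalities (9). For unequal requirements, the second family cannot be omitted.

**Example 3.4** Let $\Gamma$ consist of a star with center $v_0$, leaves $v_1,v_2,v_3$ and edge variables $x_1,x_2,x_3$, together with a disjoint edge with variable $x_0$. Give requirement $1$ to $v_0$, requirement $2$ to each leaf, and requirement $0$ to the other two nodes. Let $D=0$. Inequality (12) for $\{v_0\}$ and $\{v_1,v_2,v_3\}$ yields
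$$2x_0+x_1+x_2+x_3\ \ge\ 4,$$
which cuts off the point $x_0=1$, $x_1=x_2=x_3=\frac12$.

This point satisfies every inequality (11). If $U$ contains an end of the separate edge, the right-hand side is $x(E)$. Otherwise the left-hand side is at most $\frac32$. The right-hand side is then at least $\frac32$ if $v_0\in U$, and both sides equal $|U|/2$ if $v_0\notin U$.

### 3.2 Remaining questions

We have treated unequal requirements only for node deletions, and not for all admissible families. We also do not know which further inequalities are needed when (A1) and (A2) hold but $G$ contains a 3-sun. In that case the slices remain integral by Lemma 2.3, but Theorem 2.8 shows that the cover inequalities need not suffice.

## References

[1] J. J. Bartholdi, J. B. Orlin and H. D. Ratliff, Cyclic scheduling via integer programs with circular ones, *Operations Research* **28** (1980) 1074–1085.

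[2] D. Bienstock and G. Muratore, Strong inequalities for capacitated survivable network design problems, *Mathematical Programming* **89** (2000) 127–147.

[3] G. Brightwell, G. Oriolo and F. B. Shepherd, Reserving resilient capacity in a network, *SIAM Journal on Discrete Mathematics* **14** (2001) 524–539.

[4] G. Calvillo, The concavity and intersection properties for integral polyhedra, *Annals of Discrete Mathematics* **8** (1980) 221–228.

[5] V. Chvátal, On certain polytopes associated with graphs, *Journal of Combinatorial Theory B* **18** (1975) 138–154.

[6] G. Ding, W. Zang and Q. Zhao, On box-perfect graphs, *Journal of Combinatorial Theory B* **128** (2018) 17–46. Numbering follows arXiv:1608.04572.

[7] F. Eisenbrand, G. Oriolo, G. Stauffer and P. Ventura, The stable set polytope of quasi-line graphs, *Combinatorica* **28** (2008) 45–67.

[8] J. Folkman and D. R. Fulkerson, Edge colorings in bipartite graphs, in *Combinatorial Mathematics and its Applications*, University of North Carolina Press (1969) 561–577.

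[9] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer (1988).

[10] L. Lovász, Normal hypergraphs and the perfect graph conjecture, *Discrete Mathematics* **2** (1972) 253–267.

[11] T. Magnanti and Y. Wang, Polyhedral properties of the network restoration problem – with the convex hull of a special case, Working Paper OR 323-97, MIT (1997).

[12] G. L. Nemhauser and L. A. Wolsey, *Integer and Combinatorial Optimization*, Wiley (1988).

[13] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*, Springer (2003).
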